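\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathrm{Q}_{\tilde r/2}}
\newcommand{\tq}{\tilde q}

\begin{document}
\title{An Elementary Privacy Proof for the Chi-Square Noise Mechanism in the Smart Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ravi, Scaglione, Peisert and Pradhan that a state estimation residual, released with additive chi-square noise, satisfies differential privacy (DP). The original proof uses the Bessel form of the non-central chi-square density and an inequality for ratios of Bessel functions. We need neither. The release is one squared Gaussian variable plus nonnegative noise, and such noise preserves any likelihood ratio bound that holds below a threshold. It is therefore enough to compare two hyperbolic cosines. The argument gives probabilistic DP with the original constant, and shows that each of the two terms in that constant covers one ordering of the neighboring systems.
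\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{rid} operators detect corrupted measurements by checking the size of the residual left by state estimation. An outside analyst who receives this residual can run the same check, but may also learn about the network that produced it. Ravi et al.~\cite{ravi} proposed adding chi-square noise before the release. Their main result, \cite[Theorem~1]{ravi}, is a differential privacy (DP) guarantee for this mechanism, in which $\delta$ is a sum of two Marcum Q-functions.

\subsection{Motivation: A Guarantee That Is Easy to Check}
A utility that relies on a privacy guarantee should be able to verify it. The Marcum Q-function is only a name for a chi-square tail probability, so the statement of the guarantee involves no special function theory. We show that the proof need not involve any either.

\subsection{Literature Review}
\subsubsection{DP for Stochastic Queries}
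Approximate DP is due to Dwork et al.~\cite{dwork}. Its standard verification for Gaussian noise bounds the likelihood ratio on a likely set and charges the complement to $\delta$~\cite{roth}. We follow that pattern, as does~\cite{ravi}. Ramakrishna et al.~\cite{rama} study the setting relevant here, in which the secret is the distribution that generates the data. Probabilistic DP, unlike approximate DP, can be destroyed by post-processing~\cite{meiser}.

\subsubsection{DP Bad Data Detection}
The closest work, and the only earlier proof of the theorem that we know of, is \cite[Appendix~B]{ravi}. It writes the privacy leakage in terms of the modified Bessel function $I_\alpha$ and estimates its two tails separately, using the inequality of Ross and Bordelon~\cite{ross,bordelon}:
\begin{equation}\label{eq:bessel}
e^{x-y}\Big(\frac xy\Big)^{\alpha}<\frac{I_\alpha(x)}{I_\alpha(y)}<e^{y-x}\Big(\frac xy\Big)^{\alpha},
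\end{equation}
for $\alpha>0$ and $0<x<y$. Yamana et al.~\cite{precise} also obtain a private non-central chi-square statistic, but from a different mechanism, which adds Gaussian noise to the residual vector.

\subsubsection{Classical Ingredients}
Placing all the non-centrality of a chi-square variable in one coordinate is a textbook device, and the hyperbolic cosine density of that coordinate's square is equally standard~\cite{jkb}. It is also known that the factor $e^{y-x}$ in~\eqref{eq:bessel} can be dropped~\cite{paris}. The elementary inequality for $\cosh$ that we use is the order $-1/2$ form of that sharper bound. We derive what we need directly.

\subsection{Contributions}
Our contributions are the following:
\begin{itemize}
\item A self-contained proof of \cite[Theorem~1]{ravi}, including its probabilistic form. Because the noise is nonnegative, the case of one degree of freedom implies all the others, and the density of the release is never evaluated.
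\item A proof for both orderings of a neighboring pair, each of which needs only one of the two terms in $\delta$. The argument in~\cite{ravi} is written for one ordering and uses both terms.
\end{itemize}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:dp} states the theorem. Section~\ref{sec:results} compares the two proofs, and Section~\ref{sec:conc} concludes. The whole proof is Appendix~\ref{app:proof}. Appendix~\ref{app:scope} concerns only the scope of the statement.

{\bf Notation:} Vectors and matrices are set in bold. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\chi^2_s(t^2)$ for the chi-square law with $s$ degrees of freedom and non-centrality $t^2$, where $t\ge0$. If $V$ has this law, the Marcum Q-function is
\begin{equation}\label{eq:marcum}
\mathrm{Q}_{s/2}(t,b)=\Pr(\sqrt V>b).
\end{equation}
We keep this definition for $b<0$, where its value is $1$.

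\section{Preliminaries, Threat Model and Problem Statement}\label{sec:model}
\subsection{Measurement Model and Residual}
As in~\cite{ravi}, the measurements follow the linear (or linearized) model
\[
\bm z=\bm H\bm x+\bm a+\bm\eta,\qquad \bm\eta\sim\mathcal N(\bm 0,\sigma^2\bm I),
\]
with state $\bm x$, deterministic bad data $\bm a$, and a system matrix $\bm H\in\mathbb R^{m\times n}$ of rank $n<m$. Let $\bm P$ be the orthogonal projection onto the orthogonal complement of the columns of $\bm H$. Its rank is $r=m-n\ge1$. The least squares residual query is
\[
q(\bm z)=\sigma^{-2}\|\bm P(\bm a+\bm\eta)\|^2\sim\chi^2_r(\theta^2),\qquad \theta=\|\bm P\bm a\|/\sigma .
\]

\subsection{Threat Model}
The analyst sees the released value and tries to decide which of two neighboring systems produced it.

\begin{defn}[Neighboring systems]
Two system matrices $\bm H,\bm H'$ as above are neighbors if they differ in a single row. Their measurement vectors $\bm z,\bm z'$ then agree outside the corresponding entry.
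\end{defn}

The two queries have laws $\chi^2_r(\theta^2)$ and $\chi^2_r(\theta'^2)$. The result below depends only on these laws. It therefore holds for any query with such laws and any family of pairs that one wishes to protect.

\section{Differential Privacy of the Residual}\label{sec:dp}
\subsection{Preliminaries}
Fix $\epsilon\ge0$. Let $\tq,\tq'$ be the values released by two neighboring systems, with densities $f,f'$. Each definition is required for every neighboring pair, in both orders.

\begin{defn}[$(\epsilon,\delta)$-DP]
For every Borel set $\mathcal S$,
\[
\Pr(\tq\in\mathcal S)\le e^\epsilon\Pr(\tq'\in\mathcal S)+\delta .
\]
\end{defn}

\begin{defn}[$(\epsilon,\delta)$-probabilistic DP, or PDP]
The privacy leakage $L=\log(f/f')$ satisfies $\Pr(|L(\tq)|>\epsilon)\le\delta$.
\end{defn}

The theorem in~\cite{ravi} is worded as a DP guarantee, while its proof bounds the leakage. We establish both properties.

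\subsection{The Chi-Square Noise Mechanism}
The mechanism releases
\begin{equation}\label{eq:mech}
\tq=q(\bm z)+\nu,\qquad \nu\sim\chi^2_{r'}(0)\ \text{independent of }\bm z .
\end{equation}
Put $\tilde r=r+r'$, and write $\tq_t\sim\chi^2_{\tilde r}(t^2)$ for the release of a system with parameter $t$. Neighbors with $\theta=\theta'$ have identical output laws and leak nothing. We label every other pair so that $0\le\theta<\theta'$, and set
\[
\Delta=\theta'-\theta,\qquad \mu=\frac{\theta'+\theta}{2},\qquad b_\pm=\frac{\epsilon}{\Delta}\pm\mu .
\]
The following theorem is proved in Appendix~\ref{app:proof}. The constant~\eqref{eq:delta} is that of \cite[Theorem~1]{ravi}.

\begin{thm}[Privacy of the chi-square mechanism]\label{thm:main}
The mechanism~\eqref{eq:mech} is $(\epsilon,\delta)$-PDP and $(\epsilon,\delta)$-DP with
\begin{equation}\label{eq:delta}
\delta=\sup_{\theta<\theta'}\big[\Q(\theta,b_-)+\Q(\theta,b_+)\big],
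\end{equation}
where the supremum runs over neighboring pairs (an empty supremum is $0$). More precisely, every pair with $b_-\ge0$ satisfies
\begin{align}
\Pr(|L(\tq_\theta)|>\epsilon)&\le\Q(\theta,b_+),\label{eq:one}\\
\Pr(|L(\tq_{\theta'})|>\epsilon)&\le\Q(\theta',b_+)\le\Q(\theta,b_-).\label{eq:two}
\end{align}
\end{thm}

\begin{remark}[Scope]
In~\cite{ravi}, the Marcum Q-function takes nonnegative thresholds only, so the original statement is the case $b_-\ge0$. That paper also treats a ridge-regularized residual, used when $m<n$, as a chi-square variable. In general it is not one, and the guarantee can fail for it. Appendix~\ref{app:scope} gives the details of both points.
\end{remark}

\section{Comparison of Proofs and Results}\label{sec:results}
\subsection{Comparison with the Original Proof}
Table~\ref{tab:cmp} lists what each proof uses and covers. The parameter restrictions in its middle column come from applying~\eqref{eq:bessel} with $\alpha=\tilde r/2-1$ and $x=\theta\sqrt{\tq}$. Since $b_+\ge b_-$, the bounds~\eqref{eq:one} and~\eqref{eq:two} also show that the second term of~\eqref{eq:delta} can be deleted.

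\begin{table}[!htbp]
\centering
\begin{tabular}{lcc}
\toprule
 & Proof in~\cite{ravi} & Appendix~\ref{app:proof}\\
\midrule
Density formula used & Bessel & Gaussian\\
Imported inequality & Ross--Bordelon & None\\
Parameters covered & $\tilde r>2$, $\theta>0$ & $\tilde r\ge1$, $\theta\ge0$\\
Release drawn under & $\theta$ & $\theta$ and $\theta'$\\
Terms per ordering & Two & One\\
\bottomrule
\end{tabular}
\caption{The two proofs of the privacy guarantee.}
\label{tab:cmp}
\end{table}

\subsection{Comparison with Gaussian Post-Processing}
By~\eqref{eq:split} below, $\tq_t$ is a randomized function of a single $\mathcal N(t,1)$ variable. The DP assertion alone could thus be deduced from the analysis of the Gaussian mechanism and the post-processing theorem~\cite{roth}. That theorem is not available for PDP~\cite{meiser}. In our proof, the nonnegativity of the noise takes its place: a small output can only come from a small input, so a bound that holds for all small inputs holds for all small outputs.

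\section{Conclusion}\label{sec:conc}
The privacy guarantee of the chi-square mechanism reduces to a fact about one squared Gaussian variable. Its likelihood ratio lies between $e^{-\epsilon}$ and $e^{\epsilon}$ up to the threshold $b_+^2$, and adding nonnegative noise keeps it there. The two terms in the constant of Ravi et al.\ bound the probabilities that the two neighboring systems exceed this threshold.

\appendices
\section{Proof of the Privacy Guarantee}\label{app:proof}
Fix a pair $\theta<\theta'$. If $b_-<0$, then $\delta\ge1$ and there is nothing to prove. So assume $b_-\ge0$, that is, $\Delta\mu\le\epsilon$.

Take an orthonormal basis of the range of $\bm P$ whose first vector points along $\bm P\bm a$ (any orthonormal basis if $\bm P\bm a=\bm 0$). Expanding the residual in this basis shows that, for $t\in\{\theta,\theta'\}$, we may realize the release as
\begin{equation}\label{eq:split}
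\tq_t=(t+N)^2+W .
\end{equation}
Here $N$ is standard normal, and $W\ge0$ is the sum of $\nu$ and the other $r-1$ squared coordinates. The variable $W$ is independent of $N$ and its law does not depend on $t$, so we use the same $N$ and $W$ for both values of $t$.

\emph{One degree of freedom.} The density $p_t$ of $(t+N)^2$ is zero for $v\le0$, and for $v>0$ it is
\[
p_t(v)=\frac{\phi(\sqrt v-t)+\phi(\sqrt v+t)}{2\sqrt v}
=p_0(v)\,e^{-t^2/2}\cosh(t\sqrt v).
\]
For $x,y\ge0$ we have $\cosh x\le\cosh(x+y)\le e^y\cosh x$. Take $x=\theta\sqrt v$ and $y=\Delta\sqrt v$. Since $(\theta'^2-\theta^2)/2=\Delta\mu$, we get
\[
e^{-\Delta\mu}\le\frac{p_{\theta'}(v)}{p_\theta(v)}\le e^{\Delta(\sqrt v-\mu)} .
\]
As $\Delta\mu\le\epsilon$ and $\Delta(b_+-\mu)=\epsilon$, it follows that
\begin{equation}\label{eq:ratio}
e^{-\epsilon}p_\theta(v)\le p_{\theta'}(v)\le e^{\epsilon}p_\theta(v)\quad\text{for all real } v\le b_+^2 .
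\end{equation}

\emph{Adding the noise.} The density of $\tq_t$ is $f_t(u)=\mathbb E\,p_t(u-W)$. If $u\le b_+^2$, then $u-W\le b_+^2$. Substituting $v=u-W$ in~\eqref{eq:ratio} and taking expectations gives
\begin{equation}\label{eq:good}
|L(u)|\le\epsilon\quad\text{for } 0<u\le b_+^2 .
\end{equation}

\emph{The tails.} By~\eqref{eq:marcum}, $\Pr(\tq_t>b_+^2)=\Q(t,b_+)$. Now $\sqrt{\tq_t}$ is the length of the vector $(t+N,\sqrt W)$, so $\sqrt{\tq_{\theta'}}\le\sqrt{\tq_\theta}+\Delta$ by the triangle inequality. Also $b_+-\Delta=b_-+2\theta\ge b_-$. Hence $\Q(\theta',b_+)\le\Q(\theta,b_-)$. With~\eqref{eq:good}, this proves~\eqref{eq:one}, \eqref{eq:two} and PDP.

For DP, in either order, split $\mathcal S$ at $b_+^2$. By~\eqref{eq:good}, the probability of the lower part is at most $e^\epsilon$ times its probability under the neighbor. The probability of the upper part is at most $\Q(t,b_+)\le\delta$. \hfill$\blacksquare$

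\section{Scope of the Statement}\label{app:scope}
\subsection{Negative Thresholds}
One might try to extend the formula of~\cite{ravi} by reading a negative threshold $b$ as $|b|$ and maximizing over both orders of each pair. Theorem~\ref{thm:main} implies this version too. A pair with $b_-\ge0$ still contributes its term of~\eqref{eq:delta}. A pair with $b_-<0$, taken in reverse order, contributes
\begin{align*}
&\Q(\theta',-b_-)+\Q(\theta',b_+)\\
&\qquad\ge\Phi\Big(\frac\Delta2+\frac\epsilon\Delta\Big)+\Phi\Big(\frac\Delta2-\frac\epsilon\Delta\Big)\ge1,
\end{align*}
because $\sqrt{\tq_{\theta'}}\ge\theta'+N$. The guarantee is then trivial, as it is under our convention.

\subsection{The Regularized Residual}
For $m<n$, the query in~\cite{ravi} is $\sigma^{-2}\|\bm P_\lambda\bm z\|^2$, where
\[
\bm P_\lambda=\bm I-\bm H(\bm H^T\bm H+\lambda\sigma^2\bm I)^{-1}\bm H^T,
\]
and it is assigned the parameter $\theta=\|\bm P_\lambda(\bm H\bm x+\bm a)\|/\sigma$. In general $\bm P_\lambda$ is not a projection, and the query is a weighted sum of chi-square variables. The following example shows that~\eqref{eq:delta} is not a valid guarantee for it.

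Take $m=1$, $n=2$, $\sigma=\lambda=1$, $\bm x=\bm 0$, and scalar bad data $a\ge0$, so that $P_\lambda=1/(1+\|\bm H\|^2)$. The neighbors $\bm H=(2,0)$ and $\bm H'=(1,0)$ release
\[
\tq=\tfrac1{25}(a+N)^2+\nu,\qquad \tq'=\tfrac14(a+N)^2+\nu .
\]
At $a=0$ these have different means, and hence different laws. So there are a Borel set $\mathcal S$ and an $\epsilon>0$ such that
\[
\Pr(\tq\in\mathcal S)-e^\epsilon\Pr(\tq'\in\mathcal S)>0 .
\]
The left side is continuous in $a$, since $\mathcal N(a,1)$ is continuous in total variation. It therefore stays bounded away from zero as $a\downarrow0$. On the other hand, every $1\times2$ system matrix has its parameter in $[0,a]$, so every pair has $b_\pm\ge\epsilon/a-a$. Thus~\eqref{eq:delta} tends to zero as $a\downarrow0$, and the guarantee fails for small $a>0$.

\end{document}
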